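# Minimizing a Difference of Quantum Entropies at the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate of the quantum conditional entropy, its Bregman proximal operator, and the thermodynamic capacity of a quantum channel are all instances of one convex difference-of-convex (DC) program. The DC algorithm solves this program to accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log d)$ matrix operations, and relative smoothness alone cannot give a better exponent. We give a deterministic algorithm that needs $\varepsilon^{-1/2}$ operations, up to logarithmic factors, for every channel and every Hamiltonian. No strong convexity or spectral gap is assumed. The exponent $1/2$ is optimal for algorithms built from these operations. The key fact is that the Bregman divergence of the objective agrees, up to logarithmic factors, with a noncommutative Dirichlet form in the square root of the decision variable.

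## 1 INTRODUCTION

Let $H$ be a $d\times d$ Hermitian matrix. Let $\Phi$ be a quantum channel, that is, a completely positive trace-preserving map from $d\times d$ to $m\times m$ matrices. We study the problem

$$F_*=\min_{X\succeq 0,\ \operatorname{tr}X=1}F(X),\qquad F(X)=\operatorname{tr}(HX)-S(X)+S(\Phi(X)),\tag{1}$$

where $S(X)=-\operatorname{tr}(X\log X)$. The objective is a difference of convex functions, and it is also convex. When $\Phi$ is a partial trace, (1) evaluates the conjugate of the quantum conditional entropy.

The DC algorithm (DCA) for (1) is

$$X^{k+1}\propto\exp\big(-H+\Phi^*(\log\Phi(X^k))\big).\tag{2}$$

Faust, Fawzi and Saunderson (2023) identified the DCA with a Bregman proximal point method, deduced an $O(1/k)$ rate, and took the conditional entropy as their main application. Iteration (2) is also the quantum Blahut–Arimoto algorithm of Ramakrishnan et al. (2019); see He et al. (2023).

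For smooth convex problems, Nesterov acceleration improves $1/k$ to $1/k^2$. But $F$ does not have a Lipschitz gradient. It is smooth relative to $-S$, and this property does not permit acceleration (Aguirre and Ostrovskii, 2026). A faster method must therefore use some further property of (1).

### 1.1 Contributions

We identify such a property and use it to reach the accelerated rate.

Section 3 concerns the Bregman divergence $D_F(\rho|X)$, which is the relative entropy lost under $\Phi$. Theorem 1 bounds it from above and below by an explicit Dirichlet form evaluated at $\rho^{1/2}$.

Section 4 contains the main result, Theorem 4: problem (1) can be solved to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ operations of the kind used in (2). To our knowledge, no earlier bound with polylogarithmic dependence on the dimension improves on $\varepsilon^{-1}$, even for the partial trace. Theorem 5 gives a matching lower bound.

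Section 5 draws the consequences for the conditional entropy and the thermodynamic capacity.

## 2 PRELIMINARIES

We collect the matrix inequalities we need, compute the Bregman divergence of $F$, and fix the model of computation.

### 2.1 Matrix Analysis

We write $\langle U,W\rangle=\operatorname{tr}(U^*W)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the operator norm. A *state* is a positive semidefinite matrix of unit trace. A Hermitian matrix has positive and negative parts $U_\pm\succeq0$, with $U=U_+-U_-$ and $|U|=U_++U_-$. We abbreviate "completely positive" to CP.

Let $D(\rho\|X)=\operatorname{tr}\rho(\log\rho-\log X)$. We use the following standard facts (Carlen, 2010).

- *Data processing:* $D(\Phi(\rho)\|\Phi(X))\le D(\rho\|X)$ for every channel $\Phi$.
- *Lieb's concavity theorem:* $M\mapsto\operatorname{tr}(M^{1/2}CM^{1/2}C^*)$ is concave on $M\succeq0$ for every $C$.
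- *Golden–Thompson:* $\operatorname{tr}e^{U+W}\le\operatorname{tr}(e^Ue^W)$ for Hermitian $U,W$.
- The logarithm and the square root are operator monotone.

### 2.2 The Bregman Divergence of F

On the positive semidefinite cone, $F$ is homogeneous of degree one. Suppose $\Phi(I)\succ0$. For $X\succ0$ we have $\nabla F(X)=H+\log X-\Phi^*(\log\Phi(X))$, and so

$$D_F(\rho|X)=F(\rho)-\langle\nabla F(X),\rho\rangle=D(\rho\|X)-D(\Phi(\rho)\|\Phi(X))\ge0.\tag{3}$$

### 2.3 Model and Running Assumptions

A *matrix algorithm* starts from $H$ and the identity matrices of orders $d$ and $m$. In one *step* it may do any of the following:

- apply $\Phi$ or $\Phi^*$;
- form a linear combination, product or adjoint;
- read the spectrum of a Hermitian matrix, or apply a scalar function to it;
- solve a Lyapunov equation $PQ+QP=Z$ with $P\succ0$.

It may also compute with scalars and branch on them. As in the usual accounting for (2), we assume real arithmetic and eigendecompositions of cubic cost. A step then costs $O(d^3+m^3)$ operations or one use of the channel, and a DCA iteration takes $O(1)$ steps.

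Fix $\varepsilon\in(0,1/2]$ and put

$$N=dm(2+\|H\|_\infty)/\varepsilon,\qquad L=\log N.$$

In proving upper bounds we assume:

1. The smallest eigenvalue of $H$ is zero.
2. $\Phi(X)\succeq N^{-5}\operatorname{tr}(X)I$ for all $X\succeq0$.

The first is arranged by shifting $H$. For the second, replace $\Phi$ by $(1-p)\Phi+p\operatorname{tr}(\cdot)I/m$ with $p=N^{-4}$. On states this changes $F$ by at most $p\log(em/p)\le\varepsilon/4$, which costs only a constant factor in accuracy.

Every state satisfies $|F(X)-\langle H,X\rangle|\le L$. In particular $|F_*|\le L$.

## 3 THE BREGMAN DIVERGENCE IS NEARLY A DIRICHLET FORM

For $X\succ0$ and $\sigma=\Phi(X)\succ0$, define the CP map

$$K_X(u)=X^{1/4}\,\Phi^*(\sigma^{-1/4}u\,\sigma^{-1/4})\,X^{1/4}$$

and the quadratic form on Hermitian matrices

$$q_X(U)=\|U\|^2-\|K_X^*U\|^2.$$

This form is nonnegative (see (14) below), and $q_X(X^{1/2})=0$. Since $K_X^*$ preserves positivity, $\langle K_X^*U_+,K_X^*U_-\rangle\ge0$. Hence

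$$\tfrac12\,q_X(U)\le q_X(U_+)+q_X(U_-)\le q_X(U).\tag{4}$$

It is a noncommutative Dirichlet form of the type studied by Goldstein and Lindsay (1995) and Cipriani (1997).

**Theorem 1.** *Let $X\succ0$ and $\Phi(X)\succ0$.*

*(a) For every $U\succeq0$, we have $D_F(U^2|X)\ge\frac\pi4\,q_X(U)$.*

*(b) Suppose $\Lambda\ge\max\{1,\log(dm)\}$ and the spectra of $X$ and $\Phi(X)$ lie in $[e^{-\Lambda},e^\Lambda]$. Then for every Hermitian $U$,*

$$D_F(U^2|X)\le C\big(\Lambda^2q_X(U)+e^{-\Lambda}\|U\|^2\big),$$

*where $C$ is an absolute constant.*

*Proof.* See Appendices A.1 and A.2. □

**Remark 1.** Inequalities of type (a) are known for Markov chains (Miclo, 1997) and for doubly stochastic channels (Müller-Hermes et al., 2016). Related lower bounds use recovery maps (Junge et al., 2018; Carlen and Vershynina, 2020). Our proof of (a) uses the isometry of Petz (1986) and an integral identity that appears, in a slightly different form, in Yang (2026, Theorem II.1). The first step in the proof of (b) is weak monotonicity of entropy, linearized as in Lin et al. (2023). The algorithm needs both bounds to hold with the same form $q_X$.

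## 4 ACCELERATED GUARANTEES

We first recall what is known. We then state the main theorem and build the algorithm.

### 4.1 Existing Guarantees

**Theorem 2** (Faust et al., 2023, Corollary 1; Ramakrishnan et al., 2019)**.** *From $X^0=I/d$, the iterates (2) satisfy $F(X^k)-F_*\le(\log d)/k$.*

Both works also prove linear convergence under relative strong convexity, which (1) lacks in general. The order $1/k$ is sharp for the DCA. Indeed, if $\Phi$ is the identity and $H=\operatorname{diag}(0,4\varepsilon)$, the error exceeds $\varepsilon$ for all $k\le1/(4\varepsilon)$.

Accelerated Bregman methods require additional conditions on the geometry (Hanzely et al., 2021; Scieur, 2026). Dragomir et al. (2022) showed that some condition is necessary, and this remains true for the entropy.

**Theorem 3** (Aguirre and Ostrovskii, 2026)**.** *Let $d=\Omega(k^2)$. Every deterministic method making $k$ value and gradient queries has error $\Omega(1/k)$ on some convex function on states that is $1$-smooth relative to $-S$.*

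### 4.2 Main Theorem

**Theorem 4.** *There is a deterministic matrix algorithm which, given any $H$, $\Phi$ and $\varepsilon\in(0,1/2]$, returns a state $\hat X$ with $F(\hat X)\le F_*+\varepsilon$ in*

$$\varepsilon^{-1/2}\,\log^{O(1)}\!\big(dm(2+\|H\|_\infty)/\varepsilon\big)$$

*steps. All implied constants are absolute.*

**Theorem 5.** *Every matrix algorithm that estimates $F_*$ to within $\varepsilon$ needs $\Omega(\varepsilon^{-1/2})$ applications of $\Phi$ or $\Phi^*$ in the worst case. This holds already for $H=0$ and $d,m=O(\varepsilon^{-1/2})$.*

Theorem 5 is proved in Appendix A.4. The rest of this section proves Theorem 4.

The idea is as follows. Above any fixed matrix $B^2$, the function $F$ is smooth in a Euclidean norm that depends on $B$, so Nesterov's method applies there. The difficulty is to find a $B$ adapted to the unknown minimizer. We search among the matrices $B=T(M^{1/2})$, where $T$ is a CP map built from the forms $q_X$ and $M$ is a state. Theorem 1 ensures that polylogarithmically many updates of $M$ suffice. The points visited then supply a better $T$.

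### 4.3 Charts

Put $\kappa=C_0L^2$ and $\nu=\varepsilon/(200\kappa)$, where $C_0$ is a large absolute constant. Call a positive number *moderate* if it lies in $[(\kappa N)^{-c},(\kappa N)^c]$, where $c$ is an absolute constant independent of $C_0$. A matrix is moderate if its eigenvalues are. By the second running assumption, $\Phi$ sends moderate matrices to moderate matrices.

We apply Theorem 1(b) with $\Lambda$ a fixed large multiple of $\log(\kappa N)$. If $C_0$ is large enough, this gives

$$D_F(U^2|X)\le\kappa\,q_X(U)+\nu\|U\|^2\qquad\text{for moderate }X.\tag{5}$$

The following objects are used only in the analysis. Let $X_*$ minimize $F-\frac\nu d\log\det$ over states, and let $U_*=X_*^{1/2}$. For some scalar $\lambda_*$,

$$V_*:=\nabla F(X_*)-\lambda_*I=\tfrac\nu dX_*^{-1}\succ0.$$

By (3), $\lambda_*\le F_*\le F(X_*)=\lambda_*+\nu$. Also by (3),

$$\tfrac1d\operatorname{tr}V_*\le F(I/d)-\lambda_*\le\|H\|_\infty+2L+1,\tag{6}$$

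so $X_*$ is moderate. For Hermitian $U$ define

$$\mathcal E(U)=\langle V_*,U^2\rangle+q_{X_*}(U),\qquad g(U)=F(U_+^2)+F(U_-^2)-\lambda_*\|U\|^2.$$

The form $\mathcal E$ is positive semidefinite, and $\mathcal E(U_*)=\nu$.

For every moderate $X$ we have

$$\tfrac13q_X(U)\le g(U)-\langle\nabla F(X)-\lambda_*I,U^2\rangle\le\kappa\,q_X(U)+\nu\|U\|^2.\tag{7}$$

Indeed, the middle term is $D_F(U_+^2|X)+D_F(U_-^2|X)$, so (7) follows from Theorem 1(a), (4) and (5). Taking $X=X_*$ gives

$$\tfrac13\mathcal E(U)\le g(U)\le\kappa\,\mathcal E(U)+\nu\|U\|^2.\tag{8}$$

**Definition 1.** *A CP map $T$ from $n\times n$ to $d\times d$ matrices is a $\theta$-chart if*

*(i) $\|Tb\|\le\|b\|$ and $\mathcal E(Tb)\le\theta\|b\|^2$ for all Hermitian $b$;*

*(ii) $U_*=Tb_*$ for some Hermitian $b_*$ with $\|b_*\|\le2$.*

Our charts are assembled from operators of the form

$$R=(I+t\mathcal A)^{-1/2},\qquad\mathcal A(U)=\tfrac12(PU+UP)-\mathcal C(U),\tag{9}$$

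where $t>0$, $P$ is Hermitian, $\mathcal C$ is CP and self-adjoint, and $\mathcal A$ is positive semidefinite. Such an $R$ is CP. Indeed, $e^{-s\mathcal A}$ is CP by the Lie product formula, and

$$R=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{-st\mathcal A}\,ds.$$

**Lemma 1.** *Let $\theta=512\kappa$ and $\mathcal A_0(U)=\frac12(HU+UH)+(2L+1)U$. Then $T=(I+3\mathcal A_0/\theta)^{-1/2}$ is a $\theta$-chart.*

*Proof.* Since $\lambda_*\ge-L-1$, we have $g(U)\le\langle U,\mathcal A_0U\rangle$. Together with (8) this gives (i). Since $\langle H,X_*\rangle\le F(X_*)+L\le2L+1$, we have $\|T^{-1}U_*\|^2\le1+3(4L+2)/\theta\le4$. □

### 4.4 Two Subroutines

The first subroutine either improves on a target value $\lambda$, or shows that $\nabla F\succeq\lambda I$ holds up to an error that is small relative to $B$.

**Lemma 2.** *Let $B\succ0$ and $\theta,\zeta>0$ be moderate, with $\zeta^2\le\kappa\theta$. Let $|\lambda|\le L+1$, and suppose $F(B^2)-\lambda\|B\|^2\le5\kappa\theta$. In $O(L\sqrt{\kappa\theta}/\zeta)$ steps one can find either*

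*(a) $X\succ0$ with $F(X)<\lambda\operatorname{tr}X$; or*

*(b) a moderate $X$ and a matrix $G\succeq0$ with $\nabla F(X)\succeq\lambda I-G$ and $\operatorname{tr}(GBGB)\le\zeta^2$.*

*Proof.* For $Y\succeq0$, put $X=B^2+B^{1/2}YB^{1/2}$ and $\varphi(Y)=F(X)-\lambda\operatorname{tr}X$. The function $S\circ\Phi$ is concave, the logarithmic mean dominates the geometric mean, and $X^{-1/2}\preceq B^{-1}$. Therefore

$$\nabla^2F(X)[Z,Z]\le-\nabla^2S(X)[Z,Z]\le\operatorname{tr}(ZX^{-1/2}ZX^{-1/2})\le\operatorname{tr}(ZB^{-1}ZB^{-1}).$$

So $\varphi$ is convex and $1$-smooth on the positive semidefinite cone.

Let $\alpha=\zeta^2/(80\kappa\theta)$. Minimize $\varphi+\frac\alpha2\|\cdot\|^2$ over the cone to accuracy $\alpha\zeta^2/32$, starting from $0$. We use the accelerated method of Nesterov (2005) with restarts, which queries only feasible points. The initial gap is at most $\|\nabla\varphi(0)\|^2/(2\alpha)$, which is bounded by a moderate number. Hence $O(L/\sqrt\alpha)$ steps suffice. By strong convexity, the output $Y$ is within $\zeta/4$ of the minimizer $Y_\alpha$.

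If $\varphi(Y)<0$, we are in case (a). Otherwise $\frac\alpha2\|Y\|^2\le10\kappa\theta$, so $\alpha\|Y\|\le\zeta/2$ and $X$ is moderate. Optimality gives $\nabla\varphi(Y_\alpha)+\alpha Y_\alpha\succeq0$. Consequently

$$\|\nabla\varphi(Y)_-\|\le\alpha\|Y\|+2\|Y-Y_\alpha\|\le\zeta.$$

Since $\nabla\varphi(Y)=B^{1/2}(\nabla F(X)-\lambda I)B^{1/2}$, case (b) holds with $G=B^{-1/2}\nabla\varphi(Y)_-B^{-1/2}$. □

The second subroutine transfers the error $G$ to the domain of the chart. It is a matrix version of the Schur test.

**Lemma 3.** *Let $T$ be a chart, $G\succeq0$, $M\succ0$, and $B_0=T(M^{1/2})$. Let $Q$ solve*

$$QM^{1/2}+M^{1/2}Q=2\,T^*(GB_0G).$$

*Then $Q\succeq0$ and $\langle Q,M\rangle=\operatorname{tr}(GB_0GB_0)$. Moreover, for every Hermitian $b$,*

$$\langle G,(Tb)^2\rangle\le\|b\|\,\langle Q,b^2\rangle^{1/2}.$$

*Proof.* The map $\mathcal G(b)=T^*(G\,T(b)\,G)$ is CP and self-adjoint. By Lieb's theorem, $p(M')=\langle M'^{1/2},\mathcal G(M'^{1/2})\rangle$ is concave. It is also nonnegative and homogeneous of degree one, and $\nabla p(M)=Q$. Thus $0\le p(M')\le\langle Q,M'\rangle$ for all $M'\succeq0$, with $p(M)=\langle Q,M\rangle$. This proves the first two claims.

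Put $Z=T(|b|)$. Since $-Z\preceq Tb\preceq Z$, we can write $Tb=Z^{1/2}CZ^{1/2}$ with $C$ Hermitian and $\|C\|_\infty\le1$. Then

$$\langle G,(Tb)^2\rangle=\langle Z^{1/2}GZ^{1/2},CZC\rangle\le p(b^2)^{1/2}\|Z\|\le\langle Q,b^2\rangle^{1/2}\|b\|.\qquad\square$$

### 4.5 One Stage of the Algorithm

A stage receives a number $\delta\in[\varepsilon/16,1]$, a state $\hat X$ with $F(\hat X)\le L$, and a $\theta$-chart $T$ on $n\times n$ matrices, where $\theta=512\kappa\delta$ and $n$ is moderate. Put

$$J=\lceil2^{14}\kappa^2(\log n+6)\rceil,\qquad\zeta=\delta/\sqrt J.$$

For $j=1,\dots,J$, do the following.

1. Let $M_j$ be the state proportional to $\exp(\sum_{i<j}\Pi_i)$. Compute $B$ with $N^{-2}I\preceq B-T(M_j^{1/2})\preceq3N^{-2}I$.
2. Run Lemma 2 with $\lambda=F(\hat X)-\delta$. In case (a), replace $\hat X$ by $X/\operatorname{tr}X$ and repeat this step. In case (b), record $X_j=X$, $G_j=G$ and $\lambda_j=\lambda$.
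3. Let $Q$ be given by Lemma 3 for $G_j$ and $M_j$. Compute $\hat Q$ with $Q\preceq\hat Q\preceq Q+2\zeta^2I$. Let $\Pi_j$ be the spectral projector of $\hat Q$ for the interval $(\delta^2,\infty)$.

The tolerances in steps 1 and 3 allow $T$ to be applied inexactly.

After the last round, put $\bar\lambda=F(\hat X)-9\delta$ and $P_j=\nabla F(X_j)-\bar\lambda I$. Define

$$\mathcal A_j(U)=\tfrac12(P_jU+UP_j)+\kappa\big(U-K_{X_j}K_{X_j}^*U\big),\qquad R_j=(I+6\mathcal A_j/\theta)^{-1/2}.$$

The stage returns $\hat X$ and a map $T'$ on matrices of order $n+Jd$. If $b$ has diagonal blocks $b^{(0)},\dots,b^{(J)}$ of orders $n,d,\dots,d$, then

$$T'b=\tfrac12Tb^{(0)}+\frac1{\sqrt{2J}}\sum_{j=1}^JR_jb^{(j)}.\tag{10}$$

**Proposition 1.** *At the end of the stage, $F(\hat X)\le\lambda_*+8\delta$, and $T'$ is a $(\theta/2)$-chart.*

*Proof.* Throughout the stage, $\lambda\ge\lambda_*-\delta$. By (6), the matrix $Z=B-T(M_j^{1/2})$ satisfies $\|Z\|\le1$ and

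$$\mathcal E(Z)\le9N^{-4}(\operatorname{tr}V_*+d)\le\theta.$$

Hence $\|B\|\le2$ and $\mathcal E(B)\le4\theta$. By (8),

$$F(B^2)-\lambda\|B\|^2\le4\kappa\theta+4\nu+4\delta\le5\kappa\theta,$$

so Lemma 2 applies. Below, $\operatorname{avg}$ denotes the average over $j=1,\dots,J$.

*The projectors remove little of $b_*$.* We have $0\preceq T(M_j^{1/2})\preceq B$, so Lemma 3 gives $\langle\hat Q,M_j\rangle\le3\zeta^2$. Thus $\langle\Pi_j,M_j\rangle\le3/J$. Since $e^{\Pi_j}=I+(e-1)\Pi_j$, the Golden–Thompson inequality gives

$$\operatorname{tr}\exp\Big(\sum_{i\le j}\Pi_i\Big)\le n\big(1+3(e-1)/J\big)^j\le e^6n.\tag{11}$$

In particular $\sum_j\Pi_j\preceq(\log n+6)I$. Define

$$b_j=(I-\Pi_j)b_*(I-\Pi_j),\qquad W_j=Tb_j,\qquad r_j=\|b_*-b_j\|.$$

Then $r_j^2\le2\langle\Pi_j,b_*^2\rangle$, and so

$$r^2:=\operatorname{avg}r_j^2\le\frac{8(\log n+6)}J\le\frac1{2048\kappa^2}.$$

In particular $r\le1/10$.

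*The points $W_j$ are nearly optimal.* The chart properties give $\|W_j\|\le2$, $\|W_j-U_*\|\le r_j$ and $\mathcal E(W_j)\le2\nu+2\theta r_j^2$. We have $(2\kappa+4)\nu\le\delta/2$ and $2\kappa\theta r^2\le\delta/2$. So (8) yields

$$g(W_j)\le\tfrac\delta2+2\kappa\theta r_j^2,\qquad\operatorname{avg}g(W_j)\le\delta.\tag{12}$$

*The value is nearly optimal.* By the choice of $\Pi_j$ and Lemma 3,

$$\langle G_j,W_j^2\rangle\le\delta\|b_j\|^2\le4\delta.$$

Combine this with $\nabla F(X_j)\succeq\lambda_jI-G_j$ and the left inequality in (7) to get

$$\tfrac13q_{X_j}(W_j)+(\lambda_j-\lambda_*)\|W_j\|^2\le g(W_j)+4\delta.\tag{13}$$

Choose $j$ with $r_j\le r$. Then $\|W_j\|\ge0.9$ and $g(W_j)\le\delta$, so $\lambda_j\le\lambda_*+7\delta$. Since $F(\hat X)$ never increases, $F(\hat X)\le\lambda_*+8\delta$ at the end of the stage. It follows that $\delta\le\lambda_*-\bar\lambda\le9\delta$.

*The map $T'$ has property (i).* The right inequality in (7), together with $\nu\le\delta$ and (8), gives

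$$\langle U,\mathcal A_jU\rangle\ge g(U)\ge\tfrac13\mathcal E(U).$$

Hence $R_j$ has the form (9), so $T'$ is CP. Moreover $\|R_jb\|\le\|b\|$ and $\mathcal E(R_jb)\le\frac\theta2\|b\|^2$. Let $p$ be either of the seminorms $\|\cdot\|$ and $(2\mathcal E/\theta)^{1/2}$. By Cauchy–Schwarz,

$$p(T'b)\le\frac1{\sqrt2}\|b^{(0)}\|+\frac1{\sqrt2}\Big(\sum_{j\ge1}\|b^{(j)}\|^2\Big)^{1/2}\le\|b\|.$$

*The map $T'$ has property (ii).* Since $\lambda_j\ge\lambda_*-\delta$, inequality (13) gives $q_{X_j}(W_j)\le3(g(W_j)+8\delta)$. By (7),

$$\langle W_j,\mathcal A_jW_j\rangle\le g(W_j)+36\delta+\kappa\,q_{X_j}(W_j).$$

Averaging and using (12), we obtain

$$\operatorname{avg}\langle W_j,\mathcal A_jW_j\rangle\le37\delta+27\kappa\delta\le\theta/8.$$

Let $b'$ be block diagonal with blocks

$$b'^{(0)}=2\operatorname{avg}(b_*-b_j),\qquad b'^{(j)}=\sqrt{2/J}\;R_j^{-1}W_j.$$

Then $T'b'=U_*$, and

$$\|b'\|^2\le4r^2+2\operatorname{avg}\Big(\|W_j\|^2+\frac6\theta\langle W_j,\mathcal A_jW_j\rangle\Big)\le4r^2+2(1+r)^2+\frac32\le4.\qquad\square$$

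**Remark 2.** The update of $M_j$ is the matrix multiplicative weights rule (Arora and Kale, 2007), used in the manner of the reweighting of Clarkson (1995). Representing $U_*$ as a positive kernel applied to a square-integrable source is a device from potential theory (Adams and Hedberg, 1996).

### 4.6 Proof of Theorem 4

Start with $\delta=1$ and the chart of Lemma 1. Let $\hat X$ be the normalized projector onto $\ker H$, so that $F(\hat X)\le L$. Run stages, halving $\delta$ each time, and stop after the first stage with $\delta\le\varepsilon/8$. By Proposition 1, the output satisfies $F(\hat X)\le F_*+\varepsilon$.

It remains to count steps. There are $O(L)$ stages, and each adds $J=O(\kappa^2(\log n+1))$ blocks of order $d$. By induction, $J$ and $n/d$ are $L^{O(1)}$ throughout. The matrices $M_j$, $Q$, $\hat Q$ and $\Pi_j$ are block diagonal, so each operation on them takes $L^{O(1)}$ steps.

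Each occurrence of case (a) lowers $F(\hat X)$ by more than $\delta$. This happens at most $2L$ times in the first stage and at most $16$ times in each later one. A stage therefore calls Lemma 2 at most $L^{O(1)}$ times, and each call takes $\delta^{-1/2}L^{O(1)}$ steps.

By (11), $M_j\succeq I/(e^6n)$. Also $\|G_j\|\le N^2\zeta$. So steps 1 and 3 need one application of $T$ and one of $T^*$, each to moderate accuracy. Adding $2N^{-2}I$ or $\zeta^2I$, respectively, to the approximations gives the required one-sided bounds. By (10), $T$ is a weighted sum of $n/d$ operators of the form (9). The following lemma thus completes the proof. □

**Lemma 4.** *Each $R_j$ can be applied to a Hermitian matrix $b$, with error at most $\eta\|b\|$ for any moderate $\eta$, in $\varepsilon^{-1/2}L^{O(1)}$ steps. The same holds for the initial chart.*

*Proof.* See Appendix A.3. □

## 5 APPLICATION TO THE CONDITIONAL ENTROPY AND THE THERMODYNAMIC CAPACITY

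In this section $\tilde O$ hides powers of $L$ for the instance of (1) in question.

### 5.1 The Conjugate Function

Let $d=d_Ad_B$ and $S(A|B)_X=S(X)-S(\operatorname{tr}_AX)$. Taking $\Phi=\operatorname{tr}_A$ in Theorem 4 gives the following.

**Corollary 1.** *For every Hermitian $H$, a state minimizing $\operatorname{tr}(HX)-S(A|B)_X$ to within $\varepsilon$ can be computed in $\tilde O(d^3/\sqrt\varepsilon)$ arithmetic operations.*

The corresponding bound for the DCA is $O(d^3\log(d_B)/\varepsilon)$. Interior-point methods depend only logarithmically on $\varepsilon$. However, even the specialized method of He et al. (2024) factors a matrix of order $d_B^2$ in each iteration.

### 5.2 The Bregman Proximal Operator

Let $X_0\succ0$ be a state and let $\gamma>0$. Consider minimizing

$$\operatorname{tr}(HX)-S(A|B)_X+\gamma D(X\|X_0)$$

over states. Put $t=1/(1+\gamma)$. After multiplication by $t$, and up to an additive constant, this is (1) with Hamiltonian $t(H-\gamma\log X_0)$ and channel

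$$\Phi(X)=t\operatorname{tr}_AX\ \oplus\ (1-t)\operatorname{tr}X.$$

Accuracy $\varepsilon$ therefore costs $\tilde O\big(d^3\sqrt{(1+\gamma)/\varepsilon}\big)$ operations. For $\gamma\le1$, the linear rate of Faust et al. (2023) gives $\tilde O(d^3/\gamma)$. Up to logarithms, the new bound is better when $\gamma\ll\sqrt\varepsilon$, that is, for long proximal steps.

### 5.3 The Thermodynamic Capacity

Given $\Gamma\succ0$ and $\Gamma'\succ0$, the thermodynamic capacity of $\Phi$ (Faist et al., 2019) is the maximum over states of

$$D(\Phi(X)\|\Gamma')-D(X\|\Gamma).$$

It equals $-F_*$ for $H=\Phi^*(\log\Gamma')-\log\Gamma$.

**Corollary 2.** *The thermodynamic capacity of any channel can be computed to within $\varepsilon$ in $\tilde O(\varepsilon^{-1/2})$ steps. Up to logarithmic factors, this is optimal among matrix algorithms.*

This improves the $O(\varepsilon^{-1}\log d)$ bound of Ramakrishnan et al. (2019). The case $H=0$ gives the minimal entropy gain of $\Phi$. Applied to the complementary channel, it gives the completely bounded minimal conditional entropy (Devetak et al., 2006).

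## 6 CONCLUSION AND FURTHER COMMENTS

We have shown that the complexity of (1) for matrix algorithms is $\varepsilon^{-1/2}$, up to logarithmic factors. The analysis of the DCA uses only the bounds $0\le D_F(\rho|X)\le D(\rho\|X)$, which cannot give more than $1/k$. The faster rate comes from a two-sided description of $D_F$ by a Dirichlet form.

The result concerns worst-case complexity. The constants and the power of the logarithm are large, and we do not claim that the algorithm as written beats the DCA in practice.

Several questions remain open. Our argument does not cover the Euclidean proximal operator or general linear constraints. Nor does it give an accelerated linear rate under relative strong convexity. Finally, Theorem 5 concerns matrix algorithms only, and says nothing about methods that inspect individual entries of $\Phi$.

## A PROOFS

### A.1 Proof of Theorem 1(a)

We use the Poisson formula for a strip and its derivative at the boundary.

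**Lemma 5.** *Let $h(z)=\sum_\omega c_\omega e^{\omega z}$ be a finite sum with real exponents $\omega$. Then*

$$h(\tfrac14)=\int_{\mathbb R}\frac{h(i\tau)+h(\frac12+i\tau)}{\cosh2\pi\tau}\,d\tau$$

*and, with a principal value at $\tau=0$,*

$$-h'(0)=\pi\int_{\mathbb R}\left(\frac{h(0)-h(i\tau)}{\sinh^2\pi\tau}+\frac{h(0)-h(\frac12+i\tau)}{\cosh^2\pi\tau}\right)d\tau.$$

*Proof.* By linearity, take $h(z)=e^{\omega z}$. Both identities follow from the standard integrals

$$\int\frac{\cos\omega\tau}{\cosh2\pi\tau}\,d\tau=\frac1{2\cosh(\omega/4)},\qquad\int\frac{\cos\omega\tau}{\cosh^2\pi\tau}\,d\tau=\frac\omega{\pi\sinh(\omega/2)},$$

$$\int\frac{1-\cos\omega\tau}{\sinh^2\pi\tau}\,d\tau=\frac{\omega\coth(\omega/2)-2}\pi.\qquad\square$$

Write $\Phi(X)=\operatorname{tr}_{\mathsf E}(VXV^*)$, where $V:\mathbb C^d\to\mathsf O\otimes\mathsf E$ is an isometry, $\mathsf O=\mathbb C^m$, and $\dim\mathsf E\le dm$. Matrices of order $m$ act on the factor $\mathsf O$. The map

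$$\mathcal Vu=u\,\sigma^{-1/2}VX^{1/2}$$

is an isometry for the Frobenius norm. Put $U_\tau=X^{i\tau}UX^{-i\tau}$ and $u_\tau=\sigma^{i\tau}u\sigma^{-i\tau}$. We claim that for Hermitian $U$ and $u$,

$$q_X(U)+\|u-K_X^*U\|^2=2\int_{\mathbb R}\frac{\|VU_\tau-\mathcal Vu_\tau\|^2}{\cosh2\pi\tau}\,d\tau.\tag{14}$$

The left side equals $\|U\|^2+\|u\|^2-2\langle U,K_Xu\rangle$. Consider

$$h(z)=\operatorname{tr}\big[UX^z\,\Phi^*(\sigma^{-z}u\sigma^{z-1/2})\,X^{1/2-z}\big].$$

We have $h(\frac14)=\langle U,K_Xu\rangle$ and $h(-i\tau)=\langle VU_\tau,\mathcal Vu_\tau\rangle$, and $h(\frac12-i\tau)$ is the complex conjugate of $h(-i\tau)$. Since $\int d\tau/\cosh2\pi\tau=\frac12$, the first identity of Lemma 5 proves (14).

By continuity, it suffices to prove (a) for $U\succ0$. Put $\rho=U^2$ and $u=\Phi(\rho)^{1/2}$. Define the unitaries

$$c=X^{i\tau}\rho^{-i\tau},\qquad\tilde c=\sigma^{i\tau}\Phi(\rho)^{-i\tau},$$

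and the numbers

$$a_1(\tau)=\|VcU-\tilde cVU\|,\qquad a_2(\tau)=\|VUc^*-\mathcal V(u\tilde c^*)\|.$$

Now take

$$h(z)=\operatorname{tr}\big[\rho^{1-z}X^z\,\Phi^*(\sigma^{-z}\Phi(\rho)^z)\big].$$

Then $h(0)=\operatorname{tr}\rho$ and $-h'(0)=D_F(\rho|X)$. Expanding the squares gives

$$a_1^2=2\operatorname{Re}\big(h(0)-h(-i\tau)\big),\qquad a_2^2=2\operatorname{Re}\big(h(0)-h(\tfrac12-i\tau)\big).$$

We use Lemma 5, then Cauchy–Schwarz with $\sinh^2\pi\tau+\cosh^2\pi\tau=\cosh2\pi\tau$:

$$D_F(\rho|X)=\frac\pi2\int\left(\frac{a_1^2}{\sinh^2\pi\tau}+\frac{a_2^2}{\cosh^2\pi\tau}\right)d\tau\ge\frac\pi2\int\frac{(a_1+a_2)^2}{\cosh2\pi\tau}\,d\tau.$$

Since $U_\tau=cUc^*$ and $u_\tau=\tilde cu\tilde c^*$,

$$VU_\tau-\mathcal Vu_\tau=(VcU-\tilde cVU)c^*+\tilde c\big(VUc^*-\mathcal V(u\tilde c^*)\big).$$

This has norm at most $a_1+a_2$. So (14) gives $D_F(\rho|X)\ge\frac\pi4q_X(U)$. □

### A.2 Proof of Theorem 1(b)

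We keep the notation of Appendix A.1 and normalize $\|U\|=1$. The letter $C$ denotes absolute constants.

*A quadratic upper bound.* Identify linear maps $\mathbb C^d\to\mathsf O\otimes\mathsf E$ with vectors in $\mathsf O\otimes\mathsf E\otimes\mathsf R$, where $\mathsf R=\mathbb C^d$. The unit vector $\psi=VU$ has marginals

$$\psi_{\mathsf O}=\Phi(U^2),\qquad\psi_{\mathsf{OE}}=VU^2V^*,\qquad\psi_{\mathsf R}=(U^2)^\top.$$

Take a Schmidt decomposition $VX^{1/2}=\sum_i\sqrt{s_i}\,e_i\otimes f_i$, where $\sigma e_i=s_ie_i$ and the $f_i\in\mathsf E\otimes\mathsf R$ are orthonormal. Then $\mathcal Vu=\sum_iue_i\otimes f_i$. Define

$$\Omega=\sum_is_if_if_i^*+e^{-5\Lambda}\Big(I-\sum_if_if_i^*\Big),\qquad\mathcal L=\log\sigma\otimes I-I\otimes\log\Omega.$$

The self-adjoint operator $\mathcal L$ has three properties:

- $\|\mathcal L\|_\infty\le6\Lambda$;
- $e^{z\mathcal L}\mathcal Vu=\mathcal V(\sigma^zu\sigma^{-z})$ for all $u$ and $z$;
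- on the orthogonal complement of the range of $\mathcal V$, the norm of $e^{-\mathcal L/2}$ is at most $e^{-2\Lambda}$.

Complementary marginals of a pure state have equal entropy. So data processing for $\operatorname{tr}_{\mathsf E}$ gives

$$S(\Phi(U^2))-S(U^2)=S(\psi_{\mathsf{ER}})-S(\psi_{\mathsf R})\le-\langle\psi_{\mathsf{ER}},\log\Omega\rangle+\langle\psi_{\mathsf R},\log\operatorname{tr}_{\mathsf E}\Omega\rangle.$$

Also $\operatorname{tr}_{\mathsf E}\Omega\preceq X^\top+e^{-4\Lambda}I\preceq(1+e^{-3\Lambda})X^\top$. Substituting in (3) and using operator monotonicity of the logarithm, we get

$$D_F(U^2|X)\le\langle\psi,\mathcal L\psi\rangle+e^{-3\Lambda}.\tag{15}$$

*An integral bound.* Let $u=K_X^*U$, which is Hermitian with $\|u\|\le1$. Put

$$\Theta(z)=e^{-z\mathcal L}(VX^zUX^{-z}),\qquad E(\tau)=\Theta(i\tau)-\mathcal Vu.$$

Then $\|E(\tau)\|=\|VU_\tau-\mathcal Vu_\tau\|$, so (14) reads

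$$q_X(U)=2\int\frac{\|E(\tau)\|^2}{\cosh2\pi\tau}\,d\tau.\tag{16}$$

We will apply Lemma 5 to $h(z)=\langle\psi,\Theta(z)\rangle$. We have $h(0)=1$. Since $\operatorname{tr}(U[\log X,U])=0$, we also have $-h'(0)=\langle\psi,\mathcal L\psi\rangle$. Each $\Theta(i\tau)$ is a unit vector, so

$$1-\operatorname{Re}h(i\tau)=\tfrac12\|E(\tau)-E(0)\|^2.$$

For the other boundary line, put $v(\tau)=\mathcal V^*\Theta(i\tau)$. The formula $\mathcal V^*(VZ)=\Phi(ZX^{1/2})\sigma^{-1/2}$ gives

$$v(\tau)=\sigma^{-i\tau}\Phi(U_\tau X^{1/2})\sigma^{-1/2+i\tau},\qquad\mathcal V^*\Theta(\tfrac12+i\tau)=v(\tau)^*.$$

Since $\|X^{1/2}U_\tau X^{-1/2}\|\le e^\Lambda$, the component of $\Theta(\frac12+i\tau)$ orthogonal to the range of $\mathcal V$ has norm at most $e^{-\Lambda}$. Hence

$$|h(\tfrac12+i\tau)-\langle v(0),v(\tau)^*\rangle|\le e^{-\Lambda}.$$

By Pythagoras, $\|E(\tau)\|^2=(1-\|v(\tau)\|^2)+\|v(\tau)-u\|^2$. Since $u=u^*$, it follows that

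$$\begin{aligned}1-\operatorname{Re}\langle v(0),v(\tau)^*\rangle&=\tfrac12(1-\|v(0)\|^2)+\tfrac12(1-\|v(\tau)\|^2)+\tfrac12\|v(0)-v(\tau)^*\|^2\\&\le\|E(0)\|^2+\|E(\tau)\|^2.\end{aligned}$$

Now take real parts in Lemma 5. The weight $\cosh^{-2}\pi\tau$ is at most $C/\cosh2\pi\tau$ everywhere, and so is $\sinh^{-2}\pi\tau$ for $|\tau|\ge1$. With (16), this gives

$$\langle\psi,\mathcal L\psi\rangle\le C\left(q_X(U)+e^{-\Lambda}+\|E(0)\|^2+\int_{-1}^1\frac{\|E(\tau)-E(0)\|^2}{\tau^2}\,d\tau\right).\tag{17}$$

By the one-dimensional Sobolev and Hardy inequalities, the last two terms are at most $C\int_{-1}^1(\|E\|^2+\|E'\|^2)$.

*Bounding the derivative.* Let $\phi(\tau)=e^{-\tau^2}E(\tau)$. By (16), $\int\|\phi\|^2\le Cq_X(U)$. The function $E$ is entire, and $\|E(\tau+iy)\|\le2e^{8\Lambda|y|}$. Shifting the contour by $\pm i$ shows that the Fourier transform of $\phi$ satisfies

$$\|\hat\phi(\xi)\|\le Ce^{8\Lambda-|\xi|}.$$

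Apply Plancherel's theorem and split the integral at $|\xi|=10\Lambda$:

$$\int_{-1}^1(\|E\|^2+\|E'\|^2)\le C\int(1+\xi^2)\|\hat\phi(\xi)\|^2\,d\xi\le C\big(\Lambda^2q_X(U)+e^{-\Lambda}\big).$$

Together with (15) and (17), this proves (b). □

### A.3 Proof of Lemma 4

The spectrum of $I+6\mathcal A_j/\theta$ lies between $1$ and a moderate number. For $x$ in this range we use

$$x^{-1/2}=\frac1\pi\int_{\mathbb R}\frac{e^{s/2}}{x+e^s}\,ds.$$

The integrand is analytic for $|\operatorname{Im}s|<\pi$ and decays exponentially. The trapezoidal rule with mesh $1/O(L)$, truncated to $|s|\le O(L)$, therefore attains any prescribed moderate accuracy with $O(L^2)$ nodes (Trefethen and Weideman, 2014).

It remains to solve $O(L^2)$ systems $(\mathcal A_j+tI)U=b$, with $t\ge\theta/6$, to moderate accuracy. Consider

$$\mathcal P=\mathcal A_j+tI+\kappa K_{X_j}K_{X_j}^*.$$

This is a positive definite Lyapunov operator, so it is inverted in one step. Since $q_{X_j}\ge0$, the map $K_{X_j}$ is a contraction. Hence

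$$\mathcal A_j+tI\preceq\mathcal P\preceq(1+6\kappa/\theta)(\mathcal A_j+tI).$$

We have $\kappa/\theta=O(1/\varepsilon)$ in every stage. So the conjugate gradient method preconditioned by $\mathcal P$ needs $O(L/\sqrt\varepsilon)$ iterations, each of $O(1)$ steps. For the initial chart, the systems are themselves Lyapunov equations. □

### A.4 Proof of Theorem 5

A *chain of size $p$* is a path whose $2p+1$ nodes are alternately outputs and inputs, with outputs at both ends. A disjoint union of chains defines a channel: measure the input in the standard basis, then move to one of its two neighbours with equal probability. Take $H=0$.

Replacing $X$ by its diagonal does not decrease $S(X)$ and leaves $\Phi(X)$ unchanged. So $F_*$ is attained at a diagonal state. For such a state, $F$ is the sum over output nodes of

$$j(a,b)=\tfrac12a\log a+\tfrac12b\log b-\tfrac{a+b}2\log\tfrac{a+b}2,$$

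where $a$ and $b$ are the masses of the neighbouring inputs, and a missing neighbour has mass zero. Pinsker's inequality and the $\chi^2$ bound on relative entropy give

$$\tfrac14(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{4(a+b)}\le j(a,b)\le\frac{(a-b)^2}{2(a+b)}\le(\sqrt a-\sqrt b)^2.$$

The smallest Dirichlet eigenvalue of a path on $p$ vertices is $4\sin^2\frac\pi{2p+2}$. If the largest chain has size $p$, then

$$\sin^2\frac\pi{2p+2}\le F_*\le4\sin^2\frac\pi{2p+2}.$$

Compare two channels. The first has five chains of size $2n$. The second has four chains of size $n$ and one of size $6n$. Both have $d=10n$ and $m=10n+5$. Their optimal values differ by at least

$$\sin^2\frac\pi{4n+2}-4\sin^2\frac\pi{12n+2}=\Omega(n^{-2}).$$

Call the distance from a node to the nearer end of its chain its *depth*. We claim that after $k\le n$ applications of $\Phi$ or $\Phi^*$, every stored matrix is diagonal, and its entry at a node is a function of $\min\{\text{depth},k\}$. Moreover, this function is the same for both channels.

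The claim holds initially. Steps other than channel applications act entrywise on diagonal matrices. A channel application combines the values at neighbouring nodes, and so increases $k$ by one. Finally, each channel has ten nodes of every depth less than $k$, and the total numbers of inputs and of outputs agree. So the algorithm reads the same spectra and makes the same choices for both channels. This proves the claim.

An algorithm using at most $n$ channel applications therefore returns the same estimate in both cases. For a suitable $n=\Theta(\varepsilon^{-1/2})$ the two optimal values differ by more than $2\varepsilon$, so one of the two estimates is wrong. □
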